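\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amssymb,mathtools,amsthm,booktabs,tabularx,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Sig}[1]{\Sigma^{\mathsf p}_{#1}}
\newcommand{\ve}[1]{\mathbf{#1}}
\DeclareMathOperator{\soc}{soc}
\newcommand{\RB}[1]{$#1$-\textsc{Round Bribery}}
\newcommand{\heading}[1]{\smallskip\noindent\textit{#1.}}

\begin{document}
\title{The Complexity of Multi-Round Bribery with Few Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bribery with few candidates is tractable in two different situations: when a single briber faces individually priced voters, and when several bribers take turns but voters with equal ballots have equal, small prices.
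The first rests on $n$-fold integer programming and the second on Presburger arithmetic.
Knop, Kouteck\'y and Mnich (2018) raised the prospect of a tool that combines the two.

We classify the combined problem.
Two players bribe alternately for a fixed number $k$ of rounds, and each round has its own prices and budget.
The number of candidates is fixed, and the winning condition is definable in Presburger arithmetic, as it is for the Borda, Kemeny, Dodgson and Young rules.
Deciding whether the first player wins is in $\Sig{k-1}$ for individual prices in binary, in $\Sig{k-2}$ for individual prices in unary, and in $\Sig{k-3}$ for uniform prices with the electorate given in binary.
Levels below one mean polynomial time.
Every positive level is attained, in the first two cases already by majority voting between two candidates.
In particular, with two candidates and unary prices, two rounds are solvable in polynomial time and three rounds are $\NP$-complete.

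For two rounds and individual prices we prove $\mathsf{W}[1]$-hardness in the number of candidates, even in unary.
We also give a fixed-parameter approximation scheme, which may raise the winner's budget by a factor $1+\varepsilon$.
For any fixed number of rounds this relaxation is solvable in quasi-polynomial time.
For four rounds it is not solvable in polynomial time for all winning conditions, unless $\NP$ has subexponential algorithms.
\end{abstract}

\section{Introduction}
In a bribery problem, an agent pays voters to change their ballots so that a designated candidate wins~\cite{FHH09}.
Most such problems are $\NP$-hard.
Elections often have few candidates, however, and hence few possible ballots.
Two general methods exploit this.

The first is \emph{$n$-fold integer programming}.
It gives every voter a separate block of variables, so it copes with voters who name individual prices.
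Knop, Kouteck\'y and Mnich~\cite{KKM17} used it to solve priced bribery for many voting rules in fixed-parameter time, answering a challenge of Bredereck et al.~\cite{BCF14}.

The second is \emph{Presburger arithmetic} (PA), the first-order theory of the integers with addition and order.
It records only how many voters there are of each type, and in return it allows quantifiers.
The same authors~\cite{KKM18} used sentences with two quantifiers to handle the Dodgson and Young rules.
They also solved two problems with an adversary.
\textsc{Robust Move} asks for a bribery that survives every affordable reply, and \textsc{Resilient Budget} asks whether every affordable attack can be repaired.
Kouteck\'y and Talmon~\cite{KT21} extended this approach to campaigns with several rounds.

\subsection{The challenge}
Neither method covers competing bribers who face individually priced voters.
Knop et al.~\cite[Sect.~6]{KKM18} point to an $n$-fold counterpart of their two-quantifier theorem as a missing tool.
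The natural test for such a tool is a sentence in which each quantifier ranges over the briberies that fit a budget, with a separate price for every voter.

Counting voters no longer suffices here, because the next briber cares about \emph{who} was bribed.
So there are exponentially many positions, even with two candidates.
It is not evident that two rounds can be solved in polynomial time when the number of candidates is fixed and all prices are small.
Nor is it evident where hardness could come from.
Knapsack problems with small numbers are easy, and majority voting between two candidates is a single inequality.

\subsection{Our contributions}
We study the game \RB{k}.
Two players move alternately, $k$ times in total.
Each round has its own prices and its own budget, and the first player wins if the final numbers of voters of each type satisfy a winning condition $\Psi$.
For $k=2$ this is \textsc{Robust Move} and, after exchanging the roles, the complement of \textsc{Resilient Budget}.
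Prices are \emph{individual} if they may depend on the voter, and \emph{uniform} if they depend only on the voter's type.
We write $\Sig{j}$ for the $j$-th level of the polynomial hierarchy, with $\Sig{j}=\mathsf P$ for $j\le0$.

\begin{theorem}\label{thm:main}
For every fixed $k$ and every fixed PA winning condition, \RB{k} belongs to the class shown below.
Whenever the level is positive, the problem is complete for that class under the voting rule shown.
\begin{center}\upshape
\begin{tabular}{llll}
\toprule
 & Encoding & Class & Complete for\\
\midrule
(i) & individual prices in binary & $\Sig{k-1}$ & majority, two candidates\\
(ii) & individual prices in unary & $\Sig{k-2}$ & majority, two candidates\\
(iii) & uniform prices and voter counts in binary & $\Sig{k-3}$ & Plurality, $O_k(1)$ candidates\\
\bottomrule
\end{tabular}
\end{center}
In the hard instances for (iii), the player who moves last opposes the designated candidate.
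\end{theorem}

Row (ii) is the core of the paper.
Its upper bound holds because an optimal last move can be certified by inspecting a bounded number of voters.
For its lower bound we show that the last two rounds of a two-candidate game can test polynomially many linear inequalities at once.
The same reduction shows that the two-candidate game with unary prices is $\mathsf{PSPACE}$-complete when $k$ is part of the input.

\heading{Two rounds}
Next we let the winning condition be a parameter; $|\Psi|$ denotes its length, coefficients included.
An algorithm \emph{$\varepsilon$-solves} a game if it names a player who has a winning strategy once that player's budgets are multiplied by $1+\varepsilon$.
The winning condition itself is not relaxed.

\begin{theorem}\label{thm:two}
Consider \RB{2} with a PA winning condition $\Psi$.
\begin{enumerate}[label=(\alph*),nosep]
\item With individual prices in unary, it is $\mathsf W[1]$-hard for Plurality, parameterized by the number of candidates.
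\item With individual prices in binary, an instance $I$ can be $\varepsilon$-solved in time $f(|\Psi|,\varepsilon)\cdot|I|^{O(1)}$ for a computable function $f$.
\item With uniform prices and all numbers in binary, it is fixed-parameter tractable parameterized by $|\Psi|$.
\end{enumerate}
\end{theorem}

\heading{More rounds}
Slack in the budgets helps for any fixed number of rounds, though less.

\begin{theorem}\label{thm:approx}
For fixed $k$, $\varepsilon>0$ and PA winning condition, \RB{k} with individual prices in binary can be $\varepsilon$-solved in quasi-polynomial time.
If the case $k=4$, $\varepsilon=1/2$ can be solved in polynomial time for every fixed PA winning condition, then $\NP\subseteq\bigcap_{\delta>0}\mathsf{DTIME}(2^{N^\delta})$.
\end{theorem}

\subsection{Interpretation of results}
Knop et al.~\cite{KKM18} trace the cost of bribery algorithms to the descriptive complexity of the voting rule.
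Theorem~\ref{thm:main} exhibits a second source of hardness.
With individual prices and a fixed number of candidates, no PA-definable rule lies higher in the hierarchy than majority voting does.
The level is set by the number of rounds and by the encoding of the prices.

The results also delimit the proposed $n$-fold tool, under standard complexity assumptions.
If both quantifiers carry individual prices, there is no exact fixed-parameter algorithm, even for unary data.
There is a polynomial algorithm for unary data and each fixed winning condition, and there is a fixed-parameter approximation scheme.
With three quantifiers the polynomial algorithm is lost too.
These lower bounds do not apply to \textsc{Swap Bribery} under the Dodgson or Young rule, where only the outermost quantifier carries individual prices.

\subsection{Related work}
The closest work is that of Knop et al.~\cite{KKM18} and of Kouteck\'y and Talmon~\cite{KT21}.
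In both, people of the same type share their prices, and the number of types is a parameter.
The algorithm of~\cite{KKM18} for two rounds is pseudopolynomial in the prices and budgets.
Theorem~\ref{thm:two}(c) allows these to be binary, but counts the coefficients of $\Psi$ in the parameter.
Sequential vote buying by two parties is also a classical model in political economy~\cite{GS96,DJW08}.

Higher levels of the hierarchy have arisen in voting from hard winner problems with many candidates~\cite{FHHN19}, from voters who arrive online~\cite{HHR19}, and from protecting weighted, priced voters against bribery~\cite{CSX21}.
Caprara et al.~\cite{CCLW14} classify bilevel knapsack problems in binary and in unary, and Gr\"une et al.~\cite{GJOW26} give general completeness theorems for multi-stage problems.
Our lower bound in row (i) is a subset-sum reduction of this familiar kind.
The lower bound in row (iii) is derived from a theorem of Nguyen and Pak~\cite{NP17}.

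Several techniques are borrowed.
Lemma~\ref{lem:local} is the augmentation argument behind $n$-fold integer programming~\cite{HOR13}.
The reduction for row (ii) was guided by the strong $\NP$-hardness of unsplittable flow on a path~\cite{BSW14}, which also involves knapsack constraints arranged along a line.
The approximation scheme combines the guessing of large items~\cite{FC84} with mixed-integer programming, which Bredereck et al.~\cite{BFN20} applied to priced elections.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$, let $\N$ contain $0$, and set vectors in bold.

\heading{Societies}
We adopt the vocabulary of~\cite{KKM18}.
There are $n$ people and $\tau$ types.
A \emph{profile} $\ve x\in[\tau]^n$ gives the type of each person, and its \emph{society} $\soc(\ve x)\in\N^\tau$ counts the people of each type.
A \emph{PA winning condition} is a PA formula $\Psi$ with $\tau$ free variables.

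In an election the types are the ballots.
For a fixed number of candidates, the rules treated in~\cite{KKM18} give PA winning conditions; for the Dodgson and Young rules one quantifies over the score.
Under \emph{Plurality} a ballot names one candidate, and all candidates with the most votes win.
\emph{Majority} is the case of two candidates; our instances of it have no ties.

\heading{Games}
Round $j$ has a budget $B_j\in\N$ and, for each person $i$, prices $c^j_i(s,t)\in\N$ with $c^j_i(s,s)=0$.
The mover may replace the current profile $\ve x$ by any $\ve y$ with $\sum_i c^j_i(x_i,y_i)\le B_j$.
Player First moves in odd rounds and player Second in even rounds.

\begin{center}
\fbox{\begin{minipage}{.95\linewidth}
\begin{tabularx}{\linewidth}{lX}
\multicolumn{2}{l}{\RB{k} with winning condition $\Psi$}\\
\textbf{Input:} & An initial profile, and prices and a budget for each of $k$ rounds.\\
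\textbf{Decide:} & Can First force the final society to satisfy $\Psi$?
\end{tabularx}
\end{minipage}}
\end{center}

In encodings (i) and (ii) the people are listed one by one.
In encoding (iii) the prices do not depend on $i$, and only the initial society is given.

In our reductions every unspecified change has price $\infty$, which stands for $2B_j+1$.
Larger prices can be lowered to this value.
A person is \emph{frozen} if all changes have price $\infty$.
Our algorithms do not need the triangle inequality assumed in~\cite{KKM18}.
Our hard instances satisfy it, because the specified changes in a round always lead from one set of types to a disjoint set.

\heading{Tools}
A \emph{linear set} is a set $\{\ve u+P\ve z\mid\ve z\in\N^d\}$ with $\ve u\in\N^\tau$ and $P\in\N^{\tau\times d}$.
A class of PA sentences is \emph{short} if the numbers of variables, inequalities and connectives are bounded by a constant; coefficients are in binary.

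\begin{proposition}\label{prop:tools}
The following are known.
\begin{enumerate}[label=(\alph*),nosep]
\item Every PA-definable subset of $\N^\tau$ is a finite union of linear sets, which can be computed from the formula~\cite{GS66}.
\item A mixed-integer linear program with $d$ integer variables can be solved in fixed-parameter time with parameter $d$~\cite{Len83}.
\item Short sentences with two quantifier blocks can be decided in polynomial time~\cite{Kan90,Woo15}.
\item For each $j\ge1$, some short class of sentences with $j+2$ alternating blocks, the first existential, is $\Sig{j}$-hard~\cite{NP17}.
The variables of a short sentence can be restricted, in polynomial time, to intervals with endpoints given in binary~\cite{Wei90}.
\item \textsc{Bin Packing} with unary sizes is $\mathsf W[1]$-hard parameterized by the number of bins~\cite{JKMS13}.
\item Consider quantified Boolean formulas with $j$ alternating blocks, the innermost existential, and a 3-CNF matrix.
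Truth is $\Sig{j}$-complete for odd $j$, and falsity is $\Sig{j}$-complete for even $j$~\cite{Sto76,Wra76}.
\end{enumerate}
\end{proposition}

\section{Eliminating the Last Quantifiers}\label{sec:upper}
We first show that a bribery into a linear set is optimal if no small modification improves it.

\begin{lemma}\label{lem:local}
Given a linear set $L$, one can compute an integer $g\ge1$ with the following property.
Give each person an arbitrary cost for each type, and let the cost of a profile be the sum of these costs.
If $\ve y$ is not cheapest among the profiles with society in $L$, then some cheaper such profile differs from $\ve y$ in at most $g$ people.
\end{lemma}
\begin{proof}
Let $L=\{\ve u+P\ve z\mid \ve z\in\N^d\}$, and let $\ve e_s$ be the $s$-th unit vector.
The nonnegative integer solutions $(\ve m,\ve z^+,\ve z^-)$ of
\[
 \sum_{s\ne t}m_{s,t}(\ve e_t-\ve e_s)=P(\ve z^+-\ve z^-)
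\]
form a monoid with a finite, computable generating set, its Hilbert basis.
Let $g\ge1$ bound $\|\ve m\|_1$ over the generators.

Let $\soc(\ve y)=\ve u+P\ve z$, and let $\ve y'$ be cheaper with $\soc(\ve y')=\ve u+P\ve z'$.
Let $m_{s,t}$ count the people with $y_i=s$ and $y'_i=t$, and let $\ve z^+,\ve z^-$ be the positive and negative parts of $\ve z'-\ve z$.
Write this solution as a sum of generators, and partition the changed people accordingly.
For some generator $(\hat{\ve m},\hat{\ve z}^+,\hat{\ve z}^-)$, the changes in its part lower the cost.
Applying only these changes gives the society $\ve u+P(\ve z+\hat{\ve z}^+-\hat{\ve z}^-)$.
It lies in $L$ because $\hat{\ve z}^-\le\ve z^-\le\ve z$.
\end{proof}

\subsection{Certificates for Two Rounds}
Consider a two-round game, and call its movers the \emph{leader} and the \emph{follower}.
Let $p_i(s)$ be the leader's price for moving person $i$ to type $s$, and let $c_i(s,t)$ be the follower's prices.
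Write the set of societies in which the follower wins as a union of linear sets.
Discard those that contain no society of $n$ people, using Proposition~\ref{prop:tools}(b), and call the others $L_1,\dots,L_r$.
Let $g$ satisfy Lemma~\ref{lem:local} for all of them, and put
\[
 V_e(\ve x)=\min\Bigl\{\sum_i c_i(x_i,y_i)\Bigm|\soc(\ve y)\in L_e\Bigr\}.
\]
The leader wins exactly if some $\ve x$ has $\sum_ip_i(x_i)\le B_1$ and $V_e(\ve x)>B_2$ for all $e\in[r]$.

We let the leader exhibit the follower's best replies.
A \emph{plan} is a tuple of profiles $(\ve x,\ve y^1,\dots,\ve y^r)$.
It gives person $i$ an \emph{option} $(x_i,y_i^1,\dots,y_i^r)\in[\tau]^{r+1}$.
A plan has $r+1$ \emph{costs}, namely $C_0=\sum_ip_i(x_i)$ and $C_e=\sum_ic_i(x_i,y^e_i)$ for $e\in[r]$.
Let $d^e_i(t)=c_i(x_i,t)-c_i(x_i,y_i^e)$ be the extra cost of sending $i$ to type $t$ in the $e$-th reply.

\begin{definition}
Fix a set $W$ of \emph{pinned} people together with their options.
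\begin{itemize}[nosep]
\item An option for $i\notin W$ is \emph{admissible} if, for all $e\in[r]$ and $t\ne y_i^e$, at least $g$ people $i'\in W$ have $y^e_{i'}=y^e_i$ and $d^e_{i'}(t)\le d^e_i(t)$.
\item A society $\ve s\in L_e$ is \emph{$e$-stable} if $\ve s+\Delta\notin L_e$ whenever $\Delta$ is the change in type counts caused by altering some of the $y^e_i$, $i\in W$, so that $C_e$ decreases.
\end{itemize}
A plan is \emph{certified by $W$} if all options outside $W$ are admissible and $\soc(\ve y^e)$ is $e$-stable for all $e$.
\end{definition}

Once the pinned options are fixed, admissibility concerns one person at a time, and stability concerns only the societies.

\begin{lemma}\label{lem:cert}
Every certified plan has $C_e=V_e(\ve x)$ for all $e\in[r]$.
Conversely, every $\ve x$ extends to a plan that is certified by some set of at most $rg\tau^2$ people, and by every superset of that set.
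\end{lemma}
\begin{proof}
Suppose a certified plan has $C_e>V_e(\ve x)$.
By Lemma~\ref{lem:local}, we can improve $\ve y^e$ within $L_e$ by changing at most $g$ people.
Suppose one of them, $i$, is not pinned and is sent to type $t$.
Admissibility provides $g$ pinned people who could replace $i$, and at most $g-1$ of them are already being changed.
Replacing $i$ by an unused one yields the same society at no greater cost.
Repeating this gives an improvement that changes only pinned people, which contradicts stability.

For the converse, let each $\ve y^e$ attain $V_e(\ve x)$.
For all $e$ and $s\ne t$, pin the $g$ people with $y^e_i=s$ whose values $d_i^e(t)$ are smallest, or all of them if there are fewer than $g$.
Every other option is then admissible, and remains so if more people are pinned.
Stability follows from optimality.
\end{proof}

\subsection{Application: The Upper Bounds}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}, and of Theorem~\ref{thm:two}(c)]
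Every move has a description of polynomial size.
So if the last $a$ rounds can be solved in polynomial time, quantifying over the earlier moves places the game in $\Sig{k-a}$.
We show this for $a=1,2,3$ in the three encodings.
As $\neg\Psi$ is also a PA formula, it does not matter which player moves last.
Shorter games can be padded with rounds in which everybody is frozen.

\heading{Individual prices in binary}
Process the people in order.
For each of the at most $(n+1)^\tau$ partial societies, store the least cost of reaching it.
This solves one round in polynomial time.

\heading{Individual prices in unary}
By Lemma~\ref{lem:cert}, the leader wins exactly if some plan certified by at most $rg\tau^2$ people has $C_0\le B_1$ and $C_e>B_2$ for all $e\in[r]$.
Enumerate the pinned people and their options; there are polynomially many choices.
Process the other people in order, allowing only admissible options.
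Record all reachable combinations of the $r$ partial societies and the $r+1$ partial costs.
If $c_{\max}$ is the largest price, there are at most $(n+1)^{r\tau}(nc_{\max}+1)^{r+1}$ combinations.
At the end, test stability and the cost constraints.
This solves two rounds in polynomial time.

\heading{Uniform prices}
A move from a society $\ve s$ is a matrix $M\in\N^{\tau\times\tau}$ with row sums $\ve s$.
Its result is its vector of column sums, and its cost in the last round is $c(M)=\sum_{s,t}c(s,t)M_{s,t}$.
Let $\mathcal D$ be the set of integer matrices $D$ with zero row sums, $\sum_{s,t}|D_{s,t}|\le2g$ and $c(D)<0$.
By Lemma~\ref{lem:local}, the follower cannot reach $L_e$ from $\ve s$ exactly if \emph{there exists} a move $M$ from $\ve s$ such that
\begin{itemize}[nosep]
\item the result of $M$ lies in $L_e$ and $c(M)>B_2$, and
\item for each $D\in\mathcal D$, the matrix $M+D$ has a negative entry or a result outside $L_e$.
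\end{itemize}
By Proposition~\ref{prop:tools}(a), both $L_e$ and its complement have existential definitions.
Hence ``the leader wins the last two rounds'' is an existential formula in the society from which these rounds start.
Its numbers of variables and inequalities are bounded by a computable function of $|\Psi|$, and it can be built in fixed-parameter time.

For two rounds, we put the formula into disjunctive normal form and apply Proposition~\ref{prop:tools}(b).
This proves Theorem~\ref{thm:two}(c).
For three rounds and fixed $\Psi$ we obtain a short sentence with two blocks, and Proposition~\ref{prop:tools}(c) applies.
\end{proof}

\section{Two Candidates}\label{sec:majority}
Call the two candidates, and the players who support them, $X$ and $Y$.
A player \emph{holds} the voters who currently vote for that player, and a move \emph{buys} some voters held by the opponent.
Thus each voter has one price per round.

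It is convenient to use a \emph{quota} $q\ge0$: player $X$ wins if $Y$ ends with at most $q$ of the $n$ voters.
Adding $2q+1$ frozen voters for $X$ and $n$ frozen voters for $Y$ turns this into majority voting with an odd electorate.

\subsection{Testing Many Inequalities in Two Rounds}
Let $Y$ move in round $k-1$ and $X$ in round $k$.
Write $a_i$ and $b_i$ for the prices of voter $i$ in these two rounds.
Fix integers $A\ge R\ge2$, and put
\[
 \Lambda=\{1,2,\dots,A\}\cup\{2A,3A,\dots,RA\},\qquad \mu=\mu(\lambda)=\max\{1,\lambda/A\}.
\]
For $s\in[A]$ and $\rho\in[R]$, define functions on $\Lambda$ by
\[
 F_s(\lambda)=\min\{s,\lambda\},\qquad G_\rho(\lambda)=\min\{\rho,\mu\}-1.
\]
Note that $G_1=0$.
With $F_0=0$, the difference $F_s-F_{s-1}$ is the indicator of $\lambda\ge s$, and $G_\rho-G_{\rho-1}$ is the indicator of $\lambda\ge\rho A$.
Hence
\begin{equation}\label{eq:basis}
 F_1,\dots,F_A,G_2,\dots,G_R\quad\text{form a basis of the lattice }\Z^\Lambda.
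\end{equation}

Let $s\ge1$ and $\rho\in[R]$ satisfy $s\rho\le A$.
A voter \emph{of kind $(s,\rho)$} has prices $a_i=s$ and $b_i=s\rho$.
The \emph{weight} of this voter is the function
\begin{equation}\label{eq:weight}
 w_i=\min\{b_i,\lambda,\mu a_i\}=F_s+sG_\rho .
\end{equation}
Indeed, both sides equal $\min\{s,\lambda\}$ for $\lambda\le A$, and both equal $s\min\{\rho,\mu\}$ for $\lambda>A$.

\begin{lemma}\label{lem:test}
Let $K$ be a set of voters of such kinds, and let $h\in\Z^\Lambda$.
In time polynomial in $A$, $|K|$ and $\|h\|_\infty$, one can construct auxiliary voters, a quota, and budgets $B_{k-1},B_k$, all written in unary, with the following property.
The auxiliary voters are frozen before round $k-1$.
If $Y$ holds the subset $S$ of $K$ at the start of that round, then $X$ wins if and only if
\[
 \sum_{i\in S}w_i(\lambda)\le h(\lambda)\qquad\text{for all }\lambda\in\Lambda .
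\]
\end{lemma}
\begin{proof}
All prices $b_i$ will lie in $\Lambda$.
For each voter put $v_i=\min\{b_i,\lambda\}$ and $u_i=\max\{0,v_i-\mu a_i\}$.
Then $v_i-u_i=w_i$ for a voter of kind $(s,\rho)$.

\heading{The last round}
Suppose $Y$ holds a set $H$ before round $k$.
If $|H|\le q$, then $X$ wins for free.
Otherwise the cheapest win for $X$ is to buy the $|H|-q$ cheapest voters.
In both cases the cost is at least $\sum_{i\in H}v_i(\lambda)-q\lambda$ for every $\lambda\in\Lambda$.
In the second case equality holds when $\lambda$ is the largest price paid.
So $Y$ wins exactly if
\begin{equation}\label{eq:last}
 \sum_{i\in H}v_i(\lambda)-q\lambda-B_k>0\qquad\text{for some }\lambda\in\Lambda.
\end{equation}

\heading{The round before}
At the start of round $k-1$, say that a voter \emph{contributes} $v_i$ if held by $Y$, and $u_i$ if held by $X$.
Put
\[
 E=(\text{sum of all contributions})+\mu B_{k-1}-q\lambda-B_k .
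\]
Since $v_i\le u_i+\mu a_i$, the left side of~\eqref{eq:last} is at most $E(\lambda)$ after any move of $Y$.
Call a move \emph{tight for $\lambda$} if it buys all available voters with $u_i(\lambda)>0$, and spends the entire remaining budget on voters with $v_i(\lambda)=\mu a_i$.
A tight move attains $E(\lambda)$.
It therefore suffices to arrange that $E=\sum_{i\in S}w_i-h$ and that tight moves always exist.

\heading{Shaping $E$}
We use four sorts of auxiliary voters, with $s\in[A]$ and $2\le\rho\le R$.
Each contribution is checked separately for $\lambda\le A$ and for $\lambda=\mu A$.
\begin{center}
\begin{tabular}{ccccl}
\toprule
Sort & Held by & $a_i$ & $b_i$ & Contribution\\
\midrule
1 & $Y$ & (unused) & $s$ & $F_s$\\
2 & $X$ & $s$ & $RA$ & $-F_s+\lambda-s(\mu-1)$\\
3 & $Y$ & (unused) & $\rho A$ & $F_A+AG_\rho$\\
4 & $X$ & $1$ & $\rho$ & $F_\rho-F_1-G_\rho$\\
\bottomrule
\end{tabular}
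\end{center}
Expand $h^*=-h-\sum_{i\in K}u_i$ in the basis~\eqref{eq:basis}.
For each $\rho$, add $n_3\ge0$ voters of sort 3 and $n_4\ge A$ voters of sort 4, where $An_3-n_4$ is the coefficient of $G_\rho$ in $h^*$.
Then correct the coefficient of each $F_s$ with voters of sort 1 or 2, setting aside the terms $\lambda-s(\mu-1)$.
The auxiliary voters now contribute
\[
 h^*+\kappa_0+\kappa_1\lambda-\kappa_2\mu
\]
for some integers $\kappa_0,\kappa_1,\kappa_2$.

Since $F_A=A+\lambda-A\mu$, one more voter of sort 1 with $s=A$ raises $(\kappa_0,\kappa_1,\kappa_2)$ by $(A,1,A)$.
Add such voters until $\kappa_0,\kappa_1\ge0$ and $\kappa_2$ is at least the sum of the $a_i$ over $K$ and sorts 2 and 4.
Set $B_k=\kappa_0$, $q=\kappa_1$ and $B_{k-1}=\kappa_2$.
The voters of $K$ contribute $\sum_{i\in K}u_i+\sum_{i\in S}w_i$, so $E=\sum_{i\in S}w_i-h$ for every $S$.

\heading{Tight moves}
Finally, give $X$ another $B_{k-1}$ voters with $(a_i,b_i)=(1,1)$ and $B_{k-1}$ voters with $(a_i,b_i)=(A,RA)$.
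They have $u_i=0$, so $E$ does not change.
By the choice of $\kappa_2$, player $Y$ can afford all available voters with $u_i(\lambda)>0$.
If $\mu=1$, the remaining budget is spent on voters with prices $(1,1)$.
If $\mu\ge2$, it is spent on voters with prices $(A,RA)$ and on fewer than $A$ voters of sort 4 with $\rho=\mu$.
All these voters have $v_i(\lambda)=\mu a_i$, so the move is tight.

Taking the smallest possible numbers of voters in each step keeps the construction polynomial.
\end{proof}

\subsection{Application: Unary Prices}
By~\eqref{eq:basis} and~\eqref{eq:weight}, a voter of kind $(s,\rho)$ acts like a job of size $s$ placed in bin $\rho$.
In a sum of weights, the coefficient of $F_s$ counts the jobs of size $s$, and the coefficient of $G_\rho$ is the load of bin $\rho$.
We use the budget of round $k-2$ to turn the inequalities of Lemma~\ref{lem:test} into equations, and then read off these coefficients.

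\begin{theorem}\label{thm:unary}
For $k\ge3$, \RB{k} for majority with individual unary prices is $\Sig{k-2}$-hard.
It is $\mathsf{PSPACE}$-complete when $k$ is part of the input.
\end{theorem}
\begin{proof}
Take a quantified Boolean formula with $k-2$ alternating blocks, the innermost existential.
Block $j$ will be set in round $j$.
As $X$ moves in round $k-2$, the existential blocks belong to $X$.
We build a game that $X$ wins exactly if the formula is true.
Since $X$ is First exactly for odd $k$, Proposition~\ref{prop:tools}(f) then gives the first claim.

\heading{From circuits to bins}
Write the matrix as a circuit of \textsc{nand} gates, gates that copy one wire to two, and a final gate that requires its single wire to be $1$.
Each variable has one input wire, and each gate touches at most three wires.
Number the gates $2,\dots,R$ and regard them as bins.
Bin $1$ is a dump, and serves as the tail of every input wire.

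Let there be $N$ wires.
The $i$-th wire is a job of size $4N+i$.
It may be placed in its head bin, meaning value $1$, or in its tail bin, meaning value $0$.
The set $J$ of wires placed in a gate thus determines the values of all wires at that gate.
Call $J$ \emph{legal} if these values obey the gate.
At any one gate, distinct sets $J$ have distinct total sizes, all at most $15N$.

Bin $\rho\ge2$ has the target load $T_\rho=20N\rho$.
For each legal $J$ at $\rho$, add a padding job of size $T_\rho-\operatorname{size}(J)$, which may be placed in bin $\rho$ or bin $1$.
All jobs have distinct sizes, and all sizes exceed $2$.
A placement of all jobs is \emph{exact} if each bin $\rho\ge2$ has load $T_\rho$.
As $T_\rho>30N$, such a bin contains exactly one padding job, and hence a legal set of wires.
So exact placements correspond to satisfying assignments of the circuit.

\heading{Voters}
Put $A=20NR^2$.
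For each job of size $s$ and each bin $\rho$ allowed for it, create a \emph{job voter} of kind $(s,\rho)$.
We also use \emph{ballast voters} of kinds $(1,1)$ and $(2,1)$.
For any of these voters let $\pi_i=\sum_{\lambda\in\Lambda}w_i(\lambda)$.
The two kinds of ballast have the coprime values $|\Lambda|$ and $2|\Lambda|-1$.
Every integer that is at least $2|\Lambda|^2$ is a nonnegative integer combination of these values.
Let $B$ be $2|\Lambda|^2$ plus the sum of $\pi_i$ over all job voters.

We divide the voters into pools.
\begin{itemize}[nosep]
\item For $j\le k-3$, pool $j$ contains $B$ ballast voters of each kind.
It also contains the \emph{switch} of each variable in block $j$, which is the job voter that places the variable's input wire in its head bin.
\item Pool $k-2$ contains all other job voters, and $(k-3)B$ ballast voters of each kind.
\end{itemize}
A voter $i$ in pool $j$ starts with the opponent of the mover of round $j$.
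The voter costs $\pi_i$ in round $j$, and $\infty$ in the other rounds up to $k-2$.
Let $K$ be the union of the pools, and obtain the last two rounds from Lemma~\ref{lem:test} with
\[
 h=(k-3)B\,(F_1+F_2)+\sum_{\text{job sizes }s}F_s+\sum_{\rho=2}^R T_\rho G_\rho .
\]

\heading{Budgets}
For $j\le k-3$ let $B_j=B$, and call a variable of block $j$ true if $Y$ holds its switch after round $j$.
Using ballast, the mover can realize any assignment of the block while spending exactly $B$.

Let $\Pi$ be the sum of $\pi_i$ over the voters of $K$ held by $Y$.
In rounds up to $k-2$, it rises by what $Y$ spends and falls by what $X$ spends.
Let $\Pi_0$ be its value before round $k-2$ if all earlier budgets are spent in full.
Put $B_{k-2}=\Pi_0-\sum_\lambda h(\lambda)$.
The next paragraph shows that this number is nonnegative if the formula is true.
If it is negative, we output a fixed game won by $Y$.

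\heading{Correctness}
Suppose the formula is true.
In rounds up to $k-3$, player $X$ follows a winning strategy for the formula and spends each budget in full.
Then $\Pi\le\Pi_0$ before round $k-2$, and the assignment played so far extends to a satisfying one.
Take the corresponding exact placement.
From pool $k-2$, player $X$ buys every job voter not used in this placement.
Player $X$ also buys as much ballast as leaves $Y$ with $(k-3)B$ of each kind in total.
This is possible because $Y$ holds at most that many from earlier pools.
Now the weights of the voters of $K$ held by $Y$ sum to $h$.
The move costs $\Pi-\sum_\lambda h(\lambda)\le B_{k-2}$, and $X$ wins by Lemma~\ref{lem:test}.

Suppose the formula is false.
In rounds up to $k-3$, player $Y$ follows a refuting strategy and spends each budget in full.
Then $\Pi\ge\Pi_0$ before round $k-2$.
So the set $S\subseteq K$ that $Y$ holds after this round satisfies
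\[
 \sum_{\lambda}\sum_{i\in S}w_i(\lambda)\ge\sum_\lambda h(\lambda).
\]
If $X$ could still win, Lemma~\ref{lem:test} would force $\sum_{i\in S}w_i=h$.
Comparing coefficients in~\eqref{eq:basis}, the set $S$ would contain exactly one voter for each job and give each bin $\rho\ge2$ the load $T_\rho$.
This is an exact placement that agrees with the switches.
It extends the assignment played to a satisfying one, contrary to the choice of $Y$'s strategy.

All numbers are polynomial in $k$ and the size of the formula.
So the reduction also gives $\mathsf{PSPACE}$-hardness for unbounded $k$.
Membership follows by searching the game tree.
\end{proof}

\subsection{Binary Prices}
With large prices a single final round suffices, because one equation can encode the whole formula.

\begin{theorem}\label{thm:binary}
For $k\ge2$, \RB{k} for majority with individual binary prices is $\Sig{k-1}$-hard.
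\end{theorem}
\begin{proof}
Take a formula as in Proposition~\ref{prop:tools}(f) with $k-1$ blocks, with its variables and its $M$ clauses numbered from $1$.
This time $X$ moves in round $k-1$ and $Y$ in round $k$.
Again we build a game that $X$ wins exactly if the formula is true.

Let $H$ be the least power of two above $10^{M+1}$.
Every voter has a \emph{value}.
Each literal of variable $v$ has a voter of value $3^vH+\sum 10^c$, where the sum ranges over the clauses $c$ containing the literal.
Each clause $c$ has two slack voters of value $10^c$.
Put $T=H\sum_v3^v+3\sum_c10^c$.
A set of literal voters can be completed by slack voters to total value $T$ exactly if it has one literal of each variable and satisfies every clause.

For $j\le k-2$, pool $j$ consists of the literal voters of block $j$ and of ballast voters with values $1,2,4,\dots,H/2$.
They start with the opponent of the mover of round $j$, and in that round they cost their values.
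The budget is $B_j=H\sum_{v\text{ in block }j}3^v+H-1$.
The clause parts and the ballast of a purchase sum to at most $2H-2$.
So a purchase of value exactly $B_j$ contains one literal of each variable of the block.
Conversely, every such choice of literals can be completed by ballast to value $B_j$.
The literal that $Y$ holds afterwards counts as true.

The literal voters of block $k-1$ and the slack voters start with $Y$, as does one \emph{joker} of value $T-1$.
Round $k-1$ has budget $T$.
In it, all literal and slack voters cost their values, and the joker costs $T$.

Let $\Pi$ be the total value held by $X$, and let $\Pi_0$ be its value before round $k-1$ if all earlier budgets are spent in full.
In round $k$ all voters cost their values, the budget is $\Pi_0+T-1$, and the quota is such that $Y$ needs all voters.
Thus $X$ wins exactly if $\Pi\ge\Pi_0+T$ after round $k-1$.

In the first $k-2$ rounds, the player whom the formula favors spends each budget in full, and follows a winning strategy for as long as the opponent also spends in full.
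If that player is $X$ and $Y$ underspends, then $\Pi>\Pi_0$ before round $k-1$, and the joker wins.
If that player is $Y$ and $X$ underspends, then $\Pi<\Pi_0$, and no purchase suffices.
Otherwise $\Pi=\Pi_0$, and $X$ must buy value $T$ with budget $T$, which excludes the joker.
Only the true literals of earlier blocks are available.
So $X$ succeeds exactly if the assignment played extends to a satisfying one.
\end{proof}

\section{More Candidates}
Both reductions in this section use the same Plurality election.
There are $N$ \emph{movable} voters, $N$ frozen voters for the designated candidate $c^\star$, and one frozen voter for each of the \emph{rivals} $d_1,\dots,d_m$.
Movable voters never vote for $c^\star$.
Hence $c^\star$ fails to win exactly if all movable voters end up with the same rival.

\begin{proof}[Proof of Theorem~\ref{thm:two}(a)]
Take a unary \textsc{Bin Packing} instance with $m$ bins of capacity $\beta$.
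After rejecting overfull instances and adding items of size one, we may assume that the sizes $s_i$ sum to $m\beta$.
Add candidates $o,o_1,\dots,o_m$.
Each item is a movable voter who starts with $o$.
First supports $c^\star$, has budget $0$, and may move these voters to any $o_e$ for free.

Second has budget $\beta-1$.
Moving voter $i$ to $d_e$ costs $s_i$ from $o_e$, and nothing from $o$ or from $o_{e'}$ with $e'\ne e$.
So First wins exactly if every $o_e$ can be given load at least $\beta$, that is, if the items can be packed.
There are $2m+2$ candidates, and Proposition~\ref{prop:tools}(e) applies.
\end{proof}

Together with Theorems~\ref{thm:unary} and~\ref{thm:binary}, the next result completes the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:uniform}
For each $k\ge4$ there is a fixed number of candidates for which \RB{k} for Plurality is $\Sig{k-3}$-hard with uniform prices and voter counts in binary.
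Here the player who moves last tries to keep $c^\star$ from winning.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:tools}(d), we may start from a short sentence with $k-1$ blocks, the first existential.
After a shift, each variable $z_v$ ranges over $\{0,\dots,U_v\}$.
Let $Z$ be the player who sets the last block.
Depending on the parity of $k$, player $Z$ wants the matrix to be true or to be false.

Put this goal into disjunctive normal form, and add to the last block one $0/1$ selector for each term.
Require that some selector is $1$, and relax the inequalities of each term by a large constant when its selector is $0$.
As all ranges are bounded, this does not change the winner.
The goal of $Z$ is now a conjunction of a constant number $m$ of inequalities.
The negation of the $e$-th inequality can be written as
\[
 \sum_v\bigl(\alpha_{e,v}\,z_v+\alpha'_{e,v}\,(U_v-z_v)\bigr)\le\beta_e,
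 \qquad\alpha_{e,v},\alpha'_{e,v}\in\N,\ \beta_e\in\Z .
\]

For each variable $v$, add candidates $v^0,v^1$ and $U_v$ movable voters for $v^0$.
Rounds before $k$ have budget $0$.
In the round of $v$'s block, moving from $v^0$ to $v^1$ is free, and the number of voters moved is $z_v$.
Add one more movable voter, who votes for a new candidate $o$.

Put $B_k=\max\{0,\beta_1,\dots,\beta_m\}$.
In round $k$, moving to $d_e$ costs $\alpha_{e,v}$ from $v^1$, $\alpha'_{e,v}$ from $v^0$, and $B_k-\beta_e$ from $o$.
The last mover can bring all movable voters to $d_e$ exactly if the $e$-th inequality fails.
So $Z$, who supports $c^\star$, wins exactly if $Z$ can enforce the goal.
\end{proof}

\section{Approximate Budgets}
Let $0<\varepsilon\le1$ and $\eta=1/\lceil8/\varepsilon\rceil$.
In a round with budget $B>0$, round each price down to the nearest element of
\[
 \{0,3B\}\cup\bigl\{(1+\eta)^t\,\eta B/n \bigm| t\in\N,\ (1+\eta)^t\,\eta/n\le3\bigr\}.
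\]
In a round with budget $0$, replace positive prices by $1$.
Each round now has at most $\ell=O(\eta^{-1}\log(n/\eta))$ distinct prices, which we can scale to integers together with the budget.

Rounding makes no move more expensive.
A move of rounded cost at most $(1+2\eta)B$ has true cost at most $(1+\eta)(1+2\eta)B+\eta B\le(1+\varepsilon)B$.
This gives the following criterion.
\begin{itemize}
\item[$(*)$] To $\varepsilon$-solve the game, it suffices to name a player who wins the rounded game with budgets at most $(1+2\eta)B_j$, against an opponent with budgets at least $B_j$.
\end{itemize}
People with the same initial type and the same rounded prices form a \emph{class}.
There are at most $\tau\ell^{k\tau^2}$ classes.

\subsection{Two Rounds}
\begin{proof}[Proof of Theorem~\ref{thm:two}(b)]
We apply Section~\ref{sec:upper} to the rounded game with budgets $B_1$ and $B_2'=(1+2\eta)B_2$.
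Put
\[
 \kappa=\tau^{r+1}+r+1,\qquad h=\lceil\kappa/\eta\rceil,\qquad w=rg\tau^2+(r+1)h .
\]
If $n\le w$, use brute force.
Otherwise, guess the classes and options of $w$ pinned people.
People in a class are interchangeable, so their identities do not matter.
The number of guesses is at most $(\tau^{r+2}\ell^{2\tau^2})^w\le f(|\Psi|,\varepsilon)\cdot n$.

\heading{The program}
For $e=0,\dots,r$, let $\theta_e$ be the $h$-th largest contribution of a pinned person to $C_e$.
Allow an unpinned person only those admissible options that contribute at most $\theta_e$ to $C_e$ for every $e$.
For each allowed option $o$ of person $i$, take a real variable $\xi_{i,o}\ge0$.
Impose the following constraints:
\begin{itemize}[nosep]
\item $\sum_o\xi_{i,o}=1$ for each $i$, and $n_o=\sum_i\xi_{i,o}$ is an integer for each $o$;
\item for each $e\in[r]$, the society $\soc(\ve y^e)$ given by the $n_o$ and the pinned options is $e$-stable;
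\item $C_0\le B_1$, and $C_e\ge\lfloor B'_2\rfloor+1$ for $e\in[r]$, where the costs are extended linearly to $\xi$.
\end{itemize}
Stability is a PA condition whose length is bounded in terms of $|\Psi|$ and $\varepsilon$.
By Proposition~\ref{prop:tools}(a), we obtain boundedly many mixed-integer programs with boundedly many integer variables.
We solve them by Proposition~\ref{prop:tools}(b).

Suppose the leader wins the rounded game.
Take the plan of Lemma~\ref{lem:cert} for a winning move, pin in addition the $h$ largest contributors to each cost, and fill up to $w$ pinned people.
This gives a guess with a feasible program.
So if no program is feasible, we name the follower, which is correct by $(*)$.

\heading{Rounding a solution}
Otherwise, fix the integer variables of a solution and take a vertex $\xi$ of the remaining polytope.
Apart from nonnegativity and one equation per person, this polytope has at most $\kappa$ constraints.
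So at most $\kappa$ people are split between several options.
By the integrality of transportation polytopes, they can be assigned whole allowed options without changing any $n_o$.
The resulting plan is certified.

Each $C_e$ has changed by at most $\kappa\theta_e\le\eta h\theta_e$, and it was at least $h\theta_e$ before.
Hence $C_0\le(1+\eta)B_1$, and by Lemma~\ref{lem:cert},
\[
 V_e(\ve x)=C_e>(1-\eta)(1+2\eta)B_2\ge B_2\qquad\text{for all }e\in[r].
\]
We name the leader, which is correct by $(*)$.
\end{proof}

\subsection{More Rounds}
\begin{proof}[Proof of Theorem~\ref{thm:approx}]
In the rounded game, a position is described by the number of people of each class and type.
A move is described by the number of people of each class who make each change.
For fixed $k,\tau,\varepsilon$ there are $n^{O((\log n)^{k\tau^2})}$ positions and moves.
Backward induction finds the winner, and $(*)$ applies.

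\heading{The reduction}
For the lower bound, fix $d$ and take an instance of \textsc{3-Coloring} with $N$ vertices and edges in total.
Put $m=\lceil N^{1/d}\rceil$, $n_0=2\cdot4^m$ and $n_1=Nn_0$.
Give the vertices distinct labels $(e_1,\dots,e_d)\in[m]^d$, and append the coordinates $m+1-e_1,\dots,m+1-e_d$.
For distinct vertices $u,v$ there is then a $t\in[2d]$ with $e_t(u)>e_t(v)$.

Each vertex has $3n_1$ people of type \emph{uncolored}, and each edge has $n_1$ people of type \emph{edge}.
Two further types hold $n_0$ and $n_1$ frozen people, so that the winning condition can refer to these numbers.
The budgets are $0,0,n_0,n_0$.
The following changes are available, where $\gamma\in[3]$, $a\in[2]$ and $t\in[2d]$.
\begin{itemize}[nosep]
\item Round 1: from \emph{uncolored} to $\mathit{color}_\gamma$, for free.
\item Round 2: from $\mathit{color}_\gamma$ to $\mathit{slot}_{\gamma,a}$, and from \emph{edge} to \emph{offered}, for free.
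\item Round 3: from \emph{offered} to \emph{accepted}, for free; and for a person of vertex $v$, from $\mathit{slot}_{\gamma,a}$ to $\mathit{bid}_{\gamma,a,t}$ at price $n_0/4^{e_t(v)}$.
\item Round 4: for a person of edge $(v_1,v_2)$, from \emph{accepted} to $\mathit{reply}_{a,t}$ at price $n_0/(2\cdot4^{e_t(v_a)})$.
\end{itemize}
Second wins if somebody is still uncolored, or if there is a color $\gamma$ with both of these properties:
\begin{enumerate}[label=(\arabic*),nosep]
\item At least $n_1$ people entered each of $\mathit{slot}_{\gamma,1}$, $\mathit{slot}_{\gamma,2}$ and \emph{offered}, and nobody entered a slot of another color.
\item Fewer than $n_0$ people entered \emph{accepted}, or $\mathit{reply}_{a,t}$ has at least as many people as $\mathit{bid}_{\gamma,a,t}$ for all $a,t$.
\end{enumerate}
The available changes form a forest on the types, so the number of people who entered a type is a sum of final counts.
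Thus we have a PA winning condition that depends only on $d$.

\heading{Colorable graphs}
First colors everybody according to a proper coloring.
We may assume that Second establishes (1) for some $\gamma$, which is then unique.
Some edge $(v_1,v_2)$ has at least $n_0$ offered people, and First accepts exactly $n_0$ of these.
One endpoint $v_a$ does not have color $\gamma$.
So $\mathit{slot}_{\gamma,a}$ contains at least $n_0$ people of a single vertex $u\ne v_a$.
First picks $t$ with $e_t(u)>e_t(v_a)$ and moves $4^{e_t(u)}$ of these people to $\mathit{bid}_{\gamma,a,t}$, at total cost $n_0$.
Matching this bid costs Second at least $2n_0$.
So First wins even if Second's budgets are multiplied by $3/2$.

\heading{Uncolorable graphs}
First must color everybody.
Give each vertex a color that at least $n_1$ of its people received.
Some edge $(v_1,v_2)$ then has the same color $\gamma$ at both ends.
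Second offers the people of this edge, and moves $n_1$ people of $v_a$ to $\mathit{slot}_{\gamma,a}$ for $a=1,2$.
First must accept at least $n_0$ people.
Even with budget $3n_0/2$, First bids with fewer than $n_0$ people, because each costs at least $2$.
Second matches every bid at half its price, and wins.

So $\frac12$-solving the game decides \textsc{3-Coloring}.
The game has size $2^{O(N^{1/d})}$, and $d$ is arbitrary, which proves the claim.
\end{proof}

\section{Discussion}
Three questions remain open.
First, our two-candidate reductions give each round its own prices.
The upper bounds also hold if each player keeps one price list throughout, but we do not know whether they remain tight.
The first case to settle is three rounds, two candidates and unary prices.

Second, Theorems~\ref{thm:two} and~\ref{thm:approx} leave a gap at three rounds.
Can three-round games with individual prices be $\varepsilon$-solved in polynomial time for every fixed PA winning condition?

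Third, the number of candidates in Theorem~\ref{thm:uniform} grows with $k$.
Is there a single election size at which uniform prices reach every level of the hierarchy, as individual prices do with two candidates?

\end{document}
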